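\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ch}{Ch}

\title{Identifying Invariant Factors Across Multiple Environments\\ When the Link Function Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from several environments can reveal causal coefficients that latent confounders hide in each one. Kullback-Leibler (KL) regression does this for a linear response, provided that a matrix $S_\beta$ built from the covariances of the $D$ covariates is invertible. We let the response be drawn from an arbitrary unknown link applied to a confounded index of dimension $k$. For Gaussian noise, we determine exactly the links for which the same condition on $S_\beta$, and hence two environments, still identifies the causal covariates and the interventional distributions. Among monotone links of a scalar index, probit links are the only exception. If the link also changes arbitrarily between environments, then $\lceil 2+k/(D-k)\rceil$ generic environments are necessary and sufficient, and the solution is the null space of an explicit matrix. The identification of causal covariates extends to a dense class of non-Gaussian noise distributions, and we show that it cannot extend to all of them.
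\end{abstract}

\section{Introduction}

A gene whose expression is correlated with a disease need not cause it, since an unrecorded trait of the patients may drive both. When the same variables are recorded in several environments, such as hospitals or laboratories, the way the correlation moves from one environment to another can separate the two explanations. \citet{gz} made this precise with \emph{Kullback-Leibler regression}. Their main result (Proposition~2 there) concerns a linear Structural Equation Model (SEM) with latent confounders. It expresses the causal vector through the environment-wise regression coefficients, once a matrix $S_\beta$ that measures the diversity of the covariate covariances is invertible.

Many responses are not linear. Disease status is binary, read counts are integers, assays saturate, and two hospitals may use different diagnostic rules. The regression coefficients are then distorted differently in each environment, and KL regression can report spurious causes even without confounding. \citet{gz} leave the extension to generalized linear models open.

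\paragraph{Our Contributions.} We extend their theorem to links that are unknown, nonparametric and possibly environment-specific. The confounders act inside the link, and their number is unrestricted.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item For a link shared by the environments, invertibility of $S_\beta$ remains sufficient if and only if the link has no symmetry of a certain kind (Theorem~\ref{thm:shared}). For a scalar index we find all exceptions (Theorem~\ref{thm:class}). Two environments suffice for logistic, Poisson and censored responses, without knowing which of these generated the data. They do not suffice for the probit.
\item For links that change arbitrarily, we give a necessary and sufficient rank condition and the exact generic number of environments (Theorem~\ref{thm:free}). This number is three if the index has dimension at most $D/2$. For a scalar index, five generic environments identify all parameter values at once, and four do not (Proposition~\ref{prop:five}).
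\item These results assume Gaussian noise. Theorem~\ref{thm:mix} carries the identification of causal covariates to a dense class of noise distributions, and to pooled data without environment labels. The linear theorem needs only second moments, but with an unknown link some distributional restriction is unavoidable (Section~\ref{sec:counter}).
\end{itemize}
Section~\ref{sec:model} sets up the model and reviews earlier work. Section~\ref{sec:kl} states the results and Section~\ref{sec:ex} gives examples. The proofs are in Appendix~\ref{app}.

\section{Confounding Behind an Unknown Link}\label{sec:model}

\subsection{Generating Multiple Environments Via a Latent Linear Index}

In the SEM of \citet{gz}, the covariates in environment $e\in[E]=\{1,\dots,E\}$ solve $X_e=B_{XX}X_e+B_{XH}H+\epsilon_{e,X}$, where $H$ is latent. The response is $\beta^{*T}X_e+\eta_0^TH+\epsilon_{e,Y}$. Put $C=(I-B_{XX})^{-1}$, $W=CB_{XH}H$, $U_e=C\epsilon_{e,X}$ and $V=\eta_0^TH$. We keep this structure, but treat the linear response as an unobserved \emph{index} $T_e$, which may be a vector:
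\begin{equation}\label{eq:model}
X_e=W+U_e\in\R^D,\qquad T_e=\beta^{*T}X_e+V+\epsilon_e\in\R^k,\qquad Y_e\sim g_e(T_e,\cdot).
\end{equation}
Here $\beta^*\in\R^{D\times k}$, and $(W,V)$, $U_e$, $\epsilon_e$ are independent. The law of $(W,V)$ is the same in all environments, while the laws of $U_e$ and $\epsilon_e$ may change. The \emph{link} $g_e$ is any Markov kernel from $\R^k$ to the response space, and $g_e(T_e,\cdot)$ is the law of $Y_e$ given all other variables. We observe only the laws of $(X_e,Y_e)$. The link is \emph{shared} if $g_e=g$ for all $e$, and \emph{free} if no such restriction is made.

The linear model is the case $k=1$, $Y_e=T_e$. Generalized linear models also have $k=1$. Taking $T_e=(X_{e,S},H)$ for a set $S\subseteq[D]$ allows arbitrary interactions between the causes and the confounders. We write
\[
\Sigma_e=\Cov(X_e),\qquad \eta^*=\Cov(W,V),\qquad \beta_e=\beta^*+\Sigma_e^{-1}\eta^*,
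\]
so that $\beta_e$ is the regression coefficient of $T_e$ on $X_e$. A \emph{Gaussian model} is a model \eqref{eq:model} in which $(W,V)$, $U_e$, $\epsilon_e$ are Gaussian with arbitrary means, and for every $e$:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\Sigma_e\succ0$ and $\beta_e$ has rank $k$;
\item $g_e$ is not constant along any nonzero direction of $\R^k$.
\end{enumerate}
Identities between links are understood almost everywhere in $t$, for each event. For $k=1$, the conditions on $\beta_e$ and $g_e$ say only that $Y_e$ is not independent of $X_e$. The noise is \emph{regular} if all $\Cov(U_e)$ and $\Cov(\epsilon_e)$ are positive definite. Regularity is used only in the negative results.

Any invertible linear map of the index can be absorbed into an unknown link. Our target is therefore the column space
\[
L^*=\col(Z^*)\subseteq\R^{2D},\qquad Z^*=\begin{pmatrix}\beta^*\\ \eta^*\end{pmatrix}.
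\]
It determines $\col(\beta^*)$, and thus the causal covariates, which correspond to the nonzero rows of $\beta^*$. A quantity is \emph{identified} in a class of models if it has the same value in all models of the class that generate the observed laws.

\paragraph{Related Literature.}
The use of invariance across environments for causal discovery was developed by \citet{icp}. The moment identity behind KL regression is the inner-product invariance of the Causal Dantzig \citep{cd}, which is related to identification through heteroskedasticity \citep{rigobon,lewbel}. Later work under hidden confounding gives nearly necessary identification conditions \citep{negdro}, uses higher moments \citep{kivva}, or develops new estimators \citep{berarducci,zhang}. In these identification results the response is linear. \citet{yang} allow general prediction functions, and assume that every non-causal one violates their invariance criterion. Invariance methods for generalized linear and transformation models \citep{polinelli,kook} posit a model for the response given its observed parents, which does not accommodate the confounding in \eqref{eq:model}. The control function method of \citet{bp} allows both confounding and an unknown link. It needs instruments that move the mean of the covariates, and centered shifts supply none. We know of no earlier theorem that identifies \eqref{eq:model} from covariance shifts when the link is unknown.

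We borrow several ideas. The subspace $\cS_e$ below is the dimension reduction subspace of \citet{li}. That least squares recovers a scalar index up to scale is due to \citet{brillinger} and \citet{liduan}, and the difficulty of comparing such scales between groups is well known \citep{allison}. Formula \eqref{eq:do} is a control function formula in the sense of \citet{bp}. The iteration in the proof of Theorem~\ref{thm:class} is standard for functional equations with rescaling \citep{bdm}. Recovering a subspace from its images is triangulation in multiple view geometry \citep{hz}, and Proposition~\ref{prop:five} rests on the classical problem of lines meeting four given subspaces.

\subsection{What a Single Environment Reveals}

For a link or a bounded function $g$ and a matrix $\Omega\succeq0$, let $g^\Omega(t)=\E\,g(t+\xi)$ with $\xi\sim\N(0,\Omega)$. The map $g\mapsto g^\Omega$ is injective, because it multiplies the distributional Fourier transform by a smooth function with no zeros.

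\begin{proposition}\label{prop:one}
In a Gaussian model there are $\alpha_e\in\R^k$ and $\Omega_e\succeq0$ such that
\begin{equation}\label{eq:cond}
\mathbb P(Y_e\in\cdot\mid X_e=x)=g_e^{\Omega_e}(\alpha_e+\beta_e^Tx).
\end{equation}
The law of $(X_e,Y_e)$ determines $\cS_e=\col(\beta_e)$, and hence $k$. If $q_e(z)$ is the law of $Y_e$ given $\beta_e^TX_e=z$, then for almost every $x$
\begin{equation}\label{eq:do}
\mathbb P\big(Y_e\in\cdot\mid \mathrm{do}(X_e=x)\big)=\E\,q_e\big(\beta^{*T}x+\eta^{*T}\Sigma_e^{-1}X_e\big).
\end{equation}
The right side depends only on $L^*$ and the law of $(X_e,Y_e)$.
\end{proposition}

So identifying $L^*$ identifies the interventional distributions, with no remaining ambiguity of scale. For the identity link, their means give $\beta^*$ itself.

\section{Kullback-Leibler Regression with an Unknown Link}\label{sec:kl}

\subsection{General Framework}

Given matrices $\Theta_e\in\R^{D\times k}$, consider
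\begin{equation}\label{eq:loss}
\mathcal L(\beta,\eta)=\frac12\sum_{e}\big\|\Sigma_e^{1/2}(\beta+\Sigma_e^{-1}\eta-\Theta_e)\big\|_F^2 .
\end{equation}
Each term is the KL divergence between two Gaussian regressions with design covariance $\Sigma_e$ and unit residual covariance. This is the loss of \citet{gz} with unit weights. If $S_\beta=(\sum_e\Sigma_e^{-1})(\sum_e\Sigma_e)-E^2I$ is invertible, the normal equations give its unique minimizer
\begin{equation}\label{eq:kl}
\tilde\beta=S_\beta^{-1}\Big[\Big(\sum_e\Sigma_e^{-1}\Big)\sum_e\Sigma_e\Theta_e-E\sum_e\Theta_e\Big],\qquad
\tilde\eta=\frac1E\sum_e\Sigma_e(\Theta_e-\tilde\beta).
\end{equation}
Let $J_e=[\,\Sigma_e\ \ I\,]\in\R^{D\times2D}$ and $K_e=\ker J_e$. The Hessian $\sum_eJ_e^T\Sigma_e^{-1}J_e$ has kernel $\bigcap_eK_e$ and Schur complement $(\sum_e\Sigma_e^{-1})^{-1}S_\beta$. Hence
\begin{equation}\label{eq:S}
S_\beta\text{ is invertible}\iff\textstyle\bigcap_eK_e=\{0\}.
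\end{equation}
The same holds with any positive weights, so this is exactly the hypothesis of \citet{gz}. For $E=2$ it says that $\Sigma_1-\Sigma_2$ is invertible.

With $\Theta_e=\beta_e$ the loss vanishes at $(\beta^*,\eta^*)$. Our difficulty is that one environment gives only $\Theta_e=\beta_eA_e$, for an unknown invertible matrix $A_e$.

\subsection{Kullback-Leibler Regression for a Shared Link}

A shared link can serve to calibrate the environments against each other. By \eqref{eq:cond}, each environment shows it only after an unknown translation and an unknown amount of smoothing. Let $\Theta_e$ be a basis of $\cS_e$, and now let $q_e(z)$ be the law of $Y_e$ given $\Theta_e^TX_e=z$. We call the bases \emph{aligned} if there are $\Psi_e\succ0$ and $d_e\in\R^k$ for which the kernel $z\mapsto q_e^{\Psi_e}(z+d_e)$ does not depend on $e$. This definition involves only the observed laws.

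We call a link $g$ \emph{rigid} if the identity
\begin{equation}\label{eq:rigid}
g^{\Omega}(t)=g^{\Omega'}(A^Tt+b)\quad\text{for all }t,
\end{equation}
with $\Omega,\Omega'\succ0$, $b\in\R^k$ and $A$ invertible, forces $A=I$.

\begin{theorem}\label{thm:shared}
Consider a Gaussian model with shared link $g$. Identification refers to the class of all Gaussian models with a shared link, rigid or not.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $g$ be rigid and $S_\beta$ invertible. Aligned bases exist, and for any aligned bases \eqref{eq:kl} gives $(\tilde\beta,\tilde\eta)=(\beta^*A,\eta^*A)$ with $A$ invertible. The space $L^*$ and the interventional distributions are identified.
\item Let $g$ not be rigid. For any $\Sigma_1,\Sigma_2\succ0$ with $S_\beta$ invertible, there are two models with these covariances and link $g$ that have the same observed laws and different $L^*$.
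\item If $S_\beta$ is singular and the noise is regular, then $L^*$ is not identified, whatever the link.
\end{enumerate}
\end{theorem}

It remains to say which links are rigid. For $k=1$, call $g$ \emph{even} if $g(t_0+t)=g(t_0-t)$ for some $t_0$. Call it a \emph{probit link} if
\[
g(t)=P_-+\Phi\Big(\frac{t-t_0}{\sqrt v}\Big)(P_+-P_-)
\]
for two distributions $P_-\neq P_+$, some $t_0$ and some $v\ge0$. Here $\Phi$ is the standard normal distribution function, and $v=0$ means a step at $t_0$.

\begin{theorem}\label{thm:class}
Let $k=1$ and let $g$ be nonconstant.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The link $g$ is not rigid if and only if there are $t_0\in\R$, $v\ge0$ and $a\notin\{0,1\}$ with the following property. For every event $F$, we have $g(t_0+\cdot\,,F)=h^v$ for some measurable $h:\R\to[0,1]$ with $h(at)=h(t)$ almost everywhere.
\item Suppose that the response is real and that, for each $y$, the function $t\mapsto g(t,(-\infty,y])$ has limits at $\pm\infty$. Then $g$ is rigid if and only if it is neither even nor a probit link. If these functions are monotone, then $g$ is rigid if and only if it is not a probit link.
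\item In a Gaussian model with a shared probit link and regular noise, two environments never identify $L^*$.
\end{enumerate}
\end{theorem}

Thus, for every monotone link other than a probit, the condition of \citet{gz} is sufficient, and with regular noise it is also necessary. A probit response sees only the sign of a Gaussian variable. Since the variance of $\epsilon_e$ may change, this leaves nothing by which to compare the scales of two environments.

\subsection{Kullback-Leibler Regression When the Link Changes}

Free links cannot be aligned. We instead measure the divergence to the whole subspace $\cS_e$. For $z\in\R^{2D}$,
\[
\frac12\sum_e\min_{\theta\in\cS_e}\big\|\Sigma_e^{1/2}(\Sigma_e^{-1}J_ez-\theta)\big\|^2=\frac12z^TMz,
\]
where, for any bases $\Theta_e$ of $\cS_e$,
\begin{equation}\label{eq:M}
M=\sum_eJ_e^T\Big(\Sigma_e^{-1}-\Theta_e(\Theta_e^T\Sigma_e\Theta_e)^{-1}\Theta_e^T\Big)J_e .
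\end{equation}
This matrix is a function of the observed laws. Since $\Sigma_e\cS_e=J_eL^*$,
\begin{equation}\label{eq:ker}
\ker M=\bigcap_e(L^*+K_e)\supseteq L^*.
\end{equation}

\begin{theorem}\label{thm:free}
Consider the class of Gaussian models with free links.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\dim\ker M=k$, then $L^*=\ker M$, so $L^*$ and the interventional distributions are identified. If $\dim\ker M>k$ and the noise is regular, then $L^*$ is not identified.
\item Fix any $Z^*$ of rank $k\le D$. For Lebesgue almost all $(\Sigma_1,\dots,\Sigma_E)$, condition (A1) holds and
\[
\dim\ker M=\max\{k,\;2D-E(D-k)\}.
\]
For $k<D$, the generic threshold for identification is therefore exactly
\[
E\ \ge\ 2+\frac{k}{D-k}.
\]
\end{enumerate}
\end{theorem}

When $k\le D/2$, a single additional environment thus removes the need for rigidity and for any relation between the links. The response may be binary in the first environment, a count in the second and a censored time in the third.

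The exceptional set of covariances in Theorem~\ref{thm:free} depends on $Z^*$. Invertibility of $S_\beta$, in contrast, is one condition that works for all parameter values. The next result gives its counterpart for free links.

\begin{proposition}\label{prop:five}
Let $k=1$, $D\ge2$ and $E\ge3$. Suppose that $\Sigma_e-\Sigma_f$ is invertible for $f\in\{1,2\}$ and $e\ne f$, and put $G_e=(\Sigma_e-\Sigma_2)^{-1}(\Sigma_e-\Sigma_1)$ for $e\ge3$. Then $\dim\ker M=1$ for every $Z^*$ satisfying (A1) if and only if the matrices $G_3^{-1}G_e$, $3\le e\le E$, have no common real eigenvector. This always fails for $E=3$, fails on a nonempty open set of covariances for $E=4$, and holds for almost all covariances when $E\ge5$.
\end{proposition}

\subsection{Robustness to Non-Gaussian Noise}

Suppose that $(W,V)$ and each $U_e$ are finite Gaussian mixtures, and that $\epsilon_e$ is Gaussian. Further independent noise in the index can be absorbed into the link if its law is invariant or the links are free. Given the pair of component labels, $X_e$ is Gaussian. We ask that in each environment its covariances for the different pairs be positive definite, have distinct traces, and differ pairwise by matrices of rank greater than $2k$.

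The \emph{leading model} is obtained by conditioning, in each environment, on the pair with the largest trace. If it satisfies (A1) and (A2), we call the original model a \emph{separated mixture}. For $D>2k$, the conditions on the covariances hold for almost all mixture parameters. The admissible laws of $(W,V)$ and $U_1,\dots,U_E$ are therefore weakly dense among all laws.

\begin{theorem}\label{thm:mix}
Fix the index dimension $k$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Among separated mixtures with a shared link, $\col(\beta^*)$ is identified if the link is rigid and the leading model has invertible $S_\beta$. Among separated mixtures with free links, it is identified if the leading model has $\dim\ker M=k$.
\item Among Gaussian models with $\rank(\Sigma_e-\Sigma_f)>2k$ for all $e\ne f$, any mixture of the laws of $(X_e,Y_e)$ with unknown positive weights determines these laws up to order. The positive results above then hold without environment labels.
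\end{enumerate}
\end{theorem}

For $k=1$ there is also a simple estimator, whose bias can be bounded for any noise with second moments. Choose real functions $f_e$ with $f_e(Y_e)$ square integrable. Form $M$ by \eqref{eq:M} from the least squares coefficients $\Theta_e=\Sigma_e^{-1}\Cov(X_e,f_e(Y_e))$, and let $\tilde z$ be a unit eigenvector for its smallest eigenvalue. Scale the index so that $\|Z^*\|=1$, and write
\[
\E[f_e(Y_e)\mid T_e]=\text{const}+\lambda_eT_e+\rho_e,\qquad
\Sigma_e^{-1/2}\E[X_e\mid T_e]=\text{const}+\gamma_eT_e+\nu_e,
\]
where $\rho_e$ and $\nu_e$ are centered and uncorrelated with $T_e$.

\begin{proposition}\label{prop:robust}
Suppose that all $\Theta_e$ and $\lambda_e$ are nonzero, and that the second smallest eigenvalue $\mu_2$ of $M$ is positive. Then
\[
\sin^2\angle(\tilde z,Z^*)\le\frac1{\mu_2}\sum_e\frac{\E\rho_e^2\;\E\|\nu_e\|^2}{\lambda_e^2}.
\]
Suppose also that the right side is zero and that $X_e$ and $f_e(Y_e)$ have fourth moments. Let $\hat z$ be the plug-in estimator from $n$ independent samples per environment, with the sign for which $\hat z^TZ^*\ge0$. Then $\sqrt n(\hat z-Z^*)$ has a centered Gaussian limit.
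\end{proposition}

Recovery is exact if, in each environment, either the mean link is affine or $(X_e,T_e)$ is elliptical. The first case covers the linear model with arbitrary noise when each laboratory reports the response in its own unknown units.

\section{Examples}\label{sec:ex}

\subsection{Linear KL Regression Under a Nonlinear Link}

Take a Gaussian model with $k=1$, $E=2$ and $S_\beta$ invertible, and regress $Y_e$ on $X_e$. The coefficients are $\Theta_e=\lambda_e\beta_e$. For a Poisson response with log link, for example, $\lambda_e=\E\exp(T_e)$. Linear KL regression and the Causal Dantzig both return
\[
(\Sigma_1-\Sigma_2)^{-1}(\Sigma_1\Theta_1-\Sigma_2\Theta_2)
=\lambda_1\beta^*+(\lambda_1-\lambda_2)(\Sigma_1-\Sigma_2)^{-1}\Sigma_2\beta_2 .
\]
The last term is in general nonzero outside the support of $\beta^*$, even if $\eta^*=0$.

\subsection{Rigid Links}

The following links are monotone and not probit, so they are rigid by Theorem~\ref{thm:class}.
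\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Logistic and complementary log-log links, whose tails are not Gaussian.
\item Poisson, negative binomial and gamma responses with log link. Here $Y\to\infty$ in probability as $t\to\infty$, which no probit link allows.
\item $Y=\psi(T)$ for any nondecreasing $\psi$ that is not almost everywhere equal to a function with at most two values. This includes the identity, censoring, and ordered probit models with at least three categories.
\end{itemize}
For general $k$, suppose that some $g(\cdot,F)$ is proportional to a density with all moments. Gaussian smoothing leaves cumulants of order at least three unchanged, so \eqref{eq:rigid} implies that $A^{-T}$ preserves all these cumulant tensors. The link is rigid if only the identity does so.

\subsection{Second Moments Alone Are Not Enough}\label{sec:counter}

Let $D=2$, $W\sim\N(0,I)$, $\epsilon_e=0$ and $U_e=(\xi_e,\xi_e^3)$, where $\xi_e$ is centered Gaussian with variance $e$. Compare the models
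\[
\beta^*=(1,0)^T,\ V=-W_1,\ g(t)=\N(t,1)
\quad\text{and}\quad
\beta^*=(0,1)^T,\ V=-W_2,\ g(t)=\N(t^{1/3},1).
\]
In both, $X_e=W+U_e$ and $Y_e$ equals $\xi_e$ plus independent standard Gaussian noise. The observed laws therefore agree for any number of environments. Both links are rigid, and $\det(\Sigma_2-\Sigma_1)=105-81\neq0$, so $S_\beta$ is invertible. Yet the causal covariate is the first in one model and the second in the other. Theorem~\ref{thm:shared}(i) thus has no distribution-free version.

\section{Discussion}

Under Gaussian noise, the condition that makes KL regression work for a linear response also works for every monotone link except the probit, and the link need not be known. A third generic environment covers the probit and allows the link to change freely.

Some questions remain. Theorems~\ref{thm:shared} and~\ref{thm:mix} are population statements, and we have no convergence rate for aligning two environments or for separating mixture components. We expect alignment to be unstable for links close to a probit, such as the logistic, so that the estimator of Proposition~\ref{prop:robust} is preferable when a third environment exists. Rigidity is the exact criterion for every $k$, but we have listed the non-rigid links only for $k=1$. We have not evaluated the estimators numerically.

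\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
Let $R_e=V+\epsilon_e$. Since $\Cov(X_e,R_e)=\eta^*$, Gaussian conditioning gives
\begin{equation}\label{eq:R}
R_e=\alpha_e+\eta^{*T}\Sigma_e^{-1}X_e+\xi_e,\qquad \xi_e\sim\N(0,\Omega_e)\text{ independent of }X_e.
\end{equation}
Hence $T_e=\alpha_e+\beta_e^TX_e+\xi_e$, which proves \eqref{eq:cond}. The map $\beta_e^T$ is onto, and smoothing is injective and commutes with translations. So \eqref{eq:cond} is constant along $u\in\R^D$ if and only if $g_e$ is constant along $\beta_e^Tu$. By (A2), this means $\beta_e^Tu=0$. As $X_e$ has a positive density, the observed law determines $\ker\beta_e^T=\cS_e^\perp$.

The interventional law is $\E\,g_e(\beta^{*T}x+R_e)$. Substituting \eqref{eq:R} and $q_e(z)=g_e^{\Omega_e}(\alpha_e+z)$ gives \eqref{eq:do}. The map $(x,x')\mapsto\beta^{*T}x+\eta^{*T}\Sigma_e^{-1}x'$ is onto by (A1), so the version of $q_e$ matters only for a null set of $x$. Replacing $Z^*$ by $Z^*A$ multiplies both the conditioning variable and the argument of $q_e$ by $A^T$, and leaves \eqref{eq:do} unchanged.
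\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}

\begin{proof}
(i) Any bases have the form $\Theta_e=\beta_eA_e$. By \eqref{eq:cond},
\begin{equation}\label{eq:q}
q_e^{\Psi_e}(z+d_e)=g^{\tilde\Omega_e}\big(\alpha_e+A_e^{-T}(z+d_e)\big),\qquad
\tilde\Omega_e=\Omega_e+A_e^{-T}\Psi_eA_e^{-1}\succ0 .
\end{equation}
Taking $A_e=I$, $d_e=-\alpha_e$ and $\Psi_e=cI-\Omega_e$ with $c$ large shows that the $\beta_e$ are aligned. This does not use rigidity.

Now let the $\Theta_e$ be any aligned bases. Equate \eqref{eq:q} for environments $1$ and $e$, and substitute $t=\alpha_1+A_1^{-T}(z+d_1)$. We obtain
\[
g^{\tilde\Omega_1}(t)=g^{\tilde\Omega_e}(A_e^{-T}A_1^Tt+b_e)
\]
for some $b_e$. Rigidity gives $A_e=A_1$. The loss \eqref{eq:loss} then vanishes at $(\beta^*A_1,\eta^*A_1)$, which must be its unique minimizer.

Finally, take another Gaussian model with a shared link and the same observed laws, with parameters $(\beta',\eta')$. Its coefficients $\beta_e'$ are bases of the same $\cS_e$ by Proposition~\ref{prop:one}, and they are aligned by the first paragraph. For $\Theta_e=\beta'_e$, the loss vanishes both at $(\beta',\eta')$ and at some $(\beta^*A,\eta^*A)$. These points coincide, so the two models have the same $L^*$. Proposition~\ref{prop:one} gives the interventional distributions.

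(ii) We first note that any $(\beta,\eta)$, any $\alpha_e$ and all sufficiently large $\Omega_e$ can be realized with the given $\Sigma_e$. Choose $\kappa>0$ with $\kappa I\prec\Sigma_e$ for all $e$, and take
\begin{gather*}
W\sim\N(0,\kappa I),\qquad V=\eta^TW/\kappa,\qquad U_e\sim\N(0,\Sigma_e-\kappa I),\\
\epsilon_e\sim\N\big(\alpha_e,\ \Omega_e+\eta^T\Sigma_e^{-1}\eta-\eta^T\eta/\kappa\big).
\end{gather*}
By \eqref{eq:S}, the linear map $(\beta,\eta)\mapsto(\beta_1,\beta_2)$ is bijective, so we may prescribe $\beta_1$ and $\beta_2$ instead.

Suppose that \eqref{eq:rigid} holds with $A\ne I$. Smoothing it gives $g^{\Omega+cI}(t)=g^{\Omega'+cA^TA}(A^Tt+b)$. Fix $\beta_1,\beta_2$ of rank $k$ and a large $c$. Give both models the triple $(\beta_1,0,cI)$ of coefficient, intercept and residual covariance in environment~1. In environment~2, give them the triples
\[
(\beta_2,\,0,\,\Omega+cI)\qquad\text{and}\qquad(\beta_2A,\,b,\,\Omega'+cA^TA).
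\]
The observed laws agree by \eqref{eq:cond}. Equality of the spaces $L^*$ would give a matrix $A_0$ with $\beta_1=\beta_1A_0$ and $\beta_2A=\beta_2A_0$, and hence $A=I$.

(iii) By \eqref{eq:S} there is a nonzero $z\in\bigcap_eK_e$. It lies in $\ker M$ by \eqref{eq:ker}, and not in $L^*$ by (A1). Lemma~\ref{lem:perturb} gives a model with the same link, the same observed laws and a different $L^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
(i) If $g$ has the stated form, then for large $w$ and every $F$,
\[
g^w(t_0+t,F)=h^{w+v}(t)=h^{a^2(w+v)}(at)=g^{a^2(w+v)-v}(t_0+at,F).
\]
So $g$ is not rigid.

Conversely, let $g^\omega(t)=g^{\omega'}(at+b)$ with $a\notin\{0,1\}$. Move the origin to $t_0=b/(1-a)$, so that $b=0$. Exchanging the two sides if necessary, assume $|a|\ge1$. Further smoothing gives
\begin{equation}\label{eq:iter}
g^w(t)=g^{\omega'+a^2(w-\omega)}(at)\qquad\text{for all }w\ge\omega .
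\end{equation}

\emph{Case $a=-1$.} We may assume that $d=\omega'-\omega\ge0$. Iterating \eqref{eq:iter} gives $g^\omega=g^{\omega+2nd}$ for all $n\ge1$. Since $|\partial_tg^w(t,F)|\le w^{-1/2}$, a positive $d$ would make $g^\omega$, and hence $g$, constant. So $d=0$ and $g^\omega$ is even. By injectivity $g$ is even, which is the stated form with $v=0$.

\emph{Case $|a|>1$.} Define $v\in\R$ by $\omega'+v=a^2(\omega+v)$. The smoothing variance on the right of \eqref{eq:iter} is then $a^2(w+v)-v$. Fix $w>\max(\omega,-v)$. This variance exceeds $w$, so we can iterate. Fix $F$ and put $h_n(t)=g(a^{2n}t,F)$. After $2n$ steps,
\[
g^w(t,F)=g^{a^{4n}(w+v)-v}(a^{2n}t,F)=h_n^{\,w+v-a^{-4n}v}(t).
\]
A subsequence of $h_n$ converges weak-$*$ in $L^\infty$ to some $h$ with values in $[0,1]$. The Gaussian densities on the right converge in $L^1$. Therefore
\begin{equation}\label{eq:h}
g^w(\cdot,F)=h^{w+v},
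\end{equation}
and by smoothing the same holds for all larger $w$. Inserting this into \eqref{eq:iter} yields
\[
h^{w+v}(t)=h^{a^2(w+v)}(at)=\big(h(a\,\cdot)\big)^{w+v}(t),
\]
so $h(at)=h(t)$ almost everywhere.

If $v<0$, then \eqref{eq:h} and injectivity give $h=g^{-v}(\cdot,F)$. This function is continuous and invariant under the contraction $t\mapsto t/a$, so it is constant. As $v$ does not depend on $F$, the link would be constant. Hence $v\ge0$, and \eqref{eq:h} gives $g(\cdot,F)=h^v$.

(ii) Even links and probit links have the form in (i). Conversely, if $g$ is neither rigid nor even, we are in the case $|a|>1$. For $F=(-\infty,y]$, let $G_\pm(y)$ be the limits of $g(t,F)$ at $\pm\infty$. Then $h_n$ converges pointwise to $G_-(y)$ on $t<0$ and to $G_+(y)$ on $t>0$, so $h$ is this step function. Now \eqref{eq:h} reads
\[
g^w(t,(-\infty,y])=G_-(y)+\Phi\big(t/\sqrt{w+v}\big)\big(G_+(y)-G_-(y)\big).
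\]
Two values of $t$ express $G_\pm$ as affine combinations of two distribution functions. The $G_\pm$ are also nondecreasing, so they are distribution functions, and $g$ is a probit link. In the monotone case the limits exist, and an even link would be constant.

(iii) Absorb $-t_0$ and an independent $\N(0,v)$ variable into $\epsilon_e$. This preserves $L^*$, the observed laws and regularity. The link becomes a step at zero, which is invariant under positive scalings. By \eqref{eq:ker}, $\ker M$ is the intersection of two subspaces of dimension $D+1$ in $\R^{2D}$, so its dimension is at least two. Apply Lemma~\ref{lem:perturb}. The scalars $A_e$ can be taken positive, so the new model again has a shared link.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Part (i) follows from \eqref{eq:ker}, Proposition~\ref{prop:one} and Lemma~\ref{lem:perturb}.

For (ii), Lemma~\ref{lem:generic} applied to $L^*$ shows that $L^*\cap K_e=\{0\}$ for almost every $\Sigma_e$. This is (A1). Put $N_0=\R^{2D}$ and $N_e=N_{e-1}\cap(L^*+K_e)$, so that $N_E=\ker M$. Because $L^*\subseteq N_{e-1}$,
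\[
N_e=L^*\oplus(N_{e-1}\cap K_e).
\]
The space $N_{e-1}$ depends only on $\Sigma_1,\dots,\Sigma_{e-1}$. By Lemma~\ref{lem:generic} and Fubini's theorem, for almost all covariances and every $e$,
\[
\dim N_e=k+\max\{0,\dim N_{e-1}-D\}=\max\{k,\ \dim N_{e-1}-(D-k)\}.
\]
Induction gives the formula. Its value is $k$ exactly when $E(D-k)\ge2D-k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:five}}

\begin{proof}
Since $\R^{2D}=K_1\oplus K_2$, we can write $Z^*=z_1+z_2$ with $z_i=(b_i,-\Sigma_ib_i)$. Both $b_i$ are nonzero by (A1). Then
\[
(L^*+K_1)\cap(L^*+K_2)=\operatorname{span}(z_1,z_2).
\]
So $\dim\ker M>1$ if and only if every $J_e$ with $e\ge3$ maps this plane onto a line. As $J_ez_i=(\Sigma_e-\Sigma_i)b_i$, this says that $G_eb_1$ is parallel to $b_2$ for all $e\ge3$. In that case $b_1$ is a common eigenvector of the $G_3^{-1}G_e$. Conversely, given a common real eigenvector $b_1$, take $b_2=sG_3b_1$. For all but finitely many $s$, the vector $Z^*=z_1+z_2$ satisfies (A1) and has $\dim\ker M=2$.

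For $E=3$ the only matrix is the identity. For $E=4,5$, take $\Sigma_1=I$, $\Sigma_2=2I$ and $\Sigma_e=2I+(G_e-I)^{-1}$, which realizes any prescribed symmetric $G_e\succ I$. Choose
\[
G_3=2I,\qquad G_4=\operatorname{diag}(3,\dots,D+2),\qquad G_5=2I+\mathbf 1\mathbf 1^T .
\]
The eigenvalues of $G_3^{-1}G_4$ are real and simple, and remain so under small perturbations. This settles $E=4$. Its eigenvectors are the coordinate directions, and none of them is an eigenvector of $G_3^{-1}G_5$. The pairs of complex matrices with a common eigenvector form an algebraic set, being the projection of an algebraic set along a projective space. Hence some polynomial vanishes on all such pairs but not at our example. Evaluated at $(G_3^{-1}G_4,G_3^{-1}G_5)$, it is a nonzero rational function of the covariances, so it vanishes only on a null set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

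\begin{proof}
(i) The covariance of $X_e$ given a pair of labels is the sum of a component covariance of $W$ and one of $U_e$. Its trace is largest when each summand has the largest trace. The selected component of $(W,V)$ is therefore the same in all environments. So the leading model is a Gaussian model with the same $\beta^*$ and the same links.

Take two separated mixtures with the same observed laws, and fix $e$. The weights and components of a finite mixture of distinct nonsingular Gaussians are determined by its law \citep{ys}. Both models thus give $X_e$ the same weights $\pi_c$ and component densities $\phi_c$. For an event $F$, let $r_c(x)$ and $r_c'(x)$ be the probabilities, in the two models, of $Y_e\in F$ given $X_e=x$ and component $c$. The derivation of \eqref{eq:cond} uses neither the rank condition nor (A2), so each is a bounded function of $k$ linear forms in $x$. Equality of the observed laws gives
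\[
\sum_c\pi_c\phi_c\,(r_c-r'_c)=0\quad\text{almost everywhere}.
\]
By Lemma~\ref{lem:weyl}, $r_c=r_c'$ for every $c$. In particular the two leading models have the same observed laws. Apply Theorem~\ref{thm:shared}(i) or Theorem~\ref{thm:free}(i) to them.

(ii) Apply the same argument with the environments as the components.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}}

\begin{proof}
Given $T_e$, the response is independent of $X_e$. Since $\Cov(X_e,T_e)=\Sigma_e\beta_e$,
\[
\Sigma_e\Theta_e=\Cov(X_e,\lambda_eT_e+\rho_e)=\lambda_e\Sigma_e\beta_e+\Sigma_e^{1/2}\E[\nu_e\rho_e].
\]
Choosing $\theta=\Theta_e/\lambda_e$ in the minimization that defines $M$ gives
\[
\mu_2\sin^2\angle(\tilde z,Z^*)\le Z^{*T}MZ^*\le\sum_e\|\E[\nu_e\rho_e]\|^2/\lambda_e^2,
\]
where the first inequality uses $M\succeq0$. The Cauchy--Schwarz inequality gives the bound. If the bound is zero, then $0$ is a simple eigenvalue of $M$ with eigenvector $Z^*$. The eigenvector is then locally a smooth function of $\Sigma_e$ and $\Cov(X_e,f_e(Y_e))$, and the central limit theorem and the delta method apply.
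\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:perturb}
Take a Gaussian model with regular noise, and let $z\in\ker M\setminus L^*$. There is a Gaussian model with the same observed laws, a different $L^*$, and links $t\mapsto g_e(A_e^{-T}t)$. The matrices $A_e$ can be taken arbitrarily close to $I$, and $A_e=I$ if $z\in K_e$.
\end{lemma}

\begin{proof}
Add $sz$ to the first column of $Z^*$, with $s\neq0$ small. Call the result $Z'$ and its blocks $\beta',\eta'$. Then $\col(Z')\ne L^*$. Since $J_ez\in\col(J_eZ^*)$, we have $J_eZ'=J_eZ^*A_e$ with $A_e=I+O(s)$, and $A_e=I$ if $J_ez=0$. Put $T'_e=A_e^TT_e$ and $R_e'=T_e'-\beta'^TX_e$. With the stated links, $T_e'$ generates the same response. Moreover
\[
\Cov(X_e,R_e')=J_eZ^*A_e-\Sigma_e\beta'=\eta',\qquad \Cov(R'_e)=\Cov(V+\epsilon_e)+O(s).
\]
Choose $\kappa>0$ with $\Cov(U_e)\succeq2\kappa I$ and $\Cov(\epsilon_e)\succeq2\kappa I$ for all $e$. For small $s$, the matrix
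\[
\begin{pmatrix}\Cov(W)+\kappa I&\eta'\\ \eta'^T&\Cov(V)+\kappa I\end{pmatrix}
\]
is positive definite. Subtracting it from the covariance matrix of the vector $(X_e,R'_e)$ leaves a positive definite block diagonal matrix. Take the displayed matrix as the covariance of a new pair $(W',V')$, and the two remaining blocks as the covariances of $U_e'$ and $\epsilon'_e$. Assign the means to $U_e'$ and $\epsilon_e'$. This reproduces the law of $(X_e,T_e')$ in the form \eqref{eq:model}.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $N$ be a subspace of $\R^{2D}$. For almost every symmetric $\Sigma$,
\[
\dim\big(N\cap\ker[\,\Sigma\ \ I\,]\big)=\max\{0,\dim N-D\}.
\]
\end{lemma}

\begin{proof}
We must show that $[\,\Sigma\ \ I\,]$ has maximal rank on $N$. By enlarging or shrinking $N$, assume $\dim N=D$. The relevant determinant is a polynomial in $\Sigma$, so one symmetric example suffices.

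Let $\mathcal B$ be the projection of $N$ on the first $D$ coordinates, and let $r=\dim\mathcal B$. The space $\mathcal H=\{h:(0,h)\in N\}$ has dimension $D-r$; let $H_2$ be a basis of it. By the singular value decomposition, there are orthonormal bases $B$ of $\mathcal B$ and $P$ of $\mathcal H^\perp$ with $P^TB$ diagonal. Put $\Sigma_0=PB^T+BP^T$. Then $P^T\Sigma_0B=I+(P^TB)^2$ is invertible and $P^TH_2=0$, so $[\,\Sigma_0B\ \ H_2\,]$ is invertible.

For some $H_1$, the columns of $\left(\begin{smallmatrix}B&0\\H_1&H_2\end{smallmatrix}\right)$ form a basis of $N$. At $\Sigma=s\Sigma_0$ the determinant is $\det[\,s\Sigma_0B+H_1\ \ H_2\,]$. Its coefficient of $s^r$ is $\det[\,\Sigma_0B\ \ H_2\,]\neq0$.
\end{proof}

\begin{lemma}\label{lem:weyl}
Let $\phi_1,\dots,\phi_m$ be Gaussian densities on $\R^D$ with means $\mu_c$ and covariances $\Gamma_c$, where $\rank(\Gamma_c-\Gamma_{c'})>2k$ for $c\ne c'$. Let each $r_c$ be a finite sum of functions $\psi(\Theta^Tx)$, with $\psi$ bounded and measurable and $\Theta\in\R^{D\times k}$. If $\sum_c\phi_cr_c=0$ almost everywhere, then every $r_c$ vanishes almost everywhere.
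\end{lemma}

\begin{proof}
The Weyl algebra $\mathcal A$ of differential operators with complex polynomial coefficients acts on distributions on $\R^D$. Filter it by total degree in $(x,\partial)$, which is the Bernstein filtration. Every finitely generated $\mathcal A$-module $\mathcal M$ has a characteristic variety $\Ch(\mathcal M)\subseteq\mathbb C^{2D}$. We use three standard facts \citep[Chapters 9 and 11]{coutinho}:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Ch(\mathcal Af)$ is the common zero set of the top-degree symbols of the operators that annihilate $f$;
\item $\Ch(\mathcal M)=\Ch(\mathcal M')\cup\Ch(\mathcal M/\mathcal M')$ for every submodule $\mathcal M'$;
\item $\dim\Ch(\mathcal M)\ge D$ if $\mathcal M\neq0$ (Bernstein's inequality).
\end{enumerate}
The module $\mathcal A(f_1+f_2)$ is a submodule of a quotient of $\mathcal Af_1\oplus\mathcal Af_2$. By (b), its variety lies in $\Ch(\mathcal Af_1)\cup\Ch(\mathcal Af_2)$.

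If $\Theta^Tu=0$, the operator $u^T(\nabla+\Gamma_c^{-1}(x-\mu_c))$ annihilates $f=\phi_c(x)\psi(\Theta^Tx)$. By (a),
\[
\Ch(\mathcal Af)\subseteq \mathcal V_{c,\Theta}:=\{(x,\zeta)\in\mathbb C^{2D}:\ \zeta+\Gamma_c^{-1}x\in\Theta\,\mathbb C^k\}.
\]
Since $\phi_cr_c=-\sum_{c'\ne c}\phi_{c'}r_{c'}$, the variety of $\mathcal A(\phi_cr_c)$ lies in a finite union of intersections $\mathcal V_{c,\Theta}\cap\mathcal V_{c',\Theta'}$ with $c'\ne c$. Each intersection is a linear image of
\[
\big\{(x,a,a')\in\mathbb C^{D+2k}:\ (\Gamma_c^{-1}-\Gamma_{c'}^{-1})x=\Theta a-\Theta'a'\big\}.
\]
This space has dimension at most $D+2k-\rank(\Gamma_c-\Gamma_{c'})<D$. By (c), $\phi_cr_c=0$.
\end{proof}

\end{document}
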